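# A Short Proof of the Optimal Sensitivity Property of the Minimum Norm Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be a local minimum of a smooth problem with inequality constraints and an abstract set constraint, and suppose that Lagrange multipliers exist at $x^*$. A theorem of Bertsekas states that the multiplier of minimum norm bounds, to first order, the cost improvement obtainable by violating the inequalities. If this multiplier is nonzero and the tangent cone at $x^*$ is convex, the bound is attained asymptotically, with violations proportional to the multiplier. We give a short, self-contained proof that uses no saddle points, separation, or polar cones. It rests on one observation: for the linearized problem, the optimal rate of improvement times a limiting direction of violation is itself a multiplier.

## 1. INTRODUCTION

This note concerns the problem

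$$\begin{aligned} &\text{minimize} \quad f(x) \\ &\text{subject to} \quad x \in X, \qquad g_j(x) \le 0, \quad j = 1, \ldots, r, \end{aligned} \tag{P}$$

with a nonempty set $X\subset\Re^n$ and continuously differentiable functions $f,g_1,\ldots,g_r:\Re^n\to\Re$.

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors are componentwise. For a vector $v$, let $v^+$ have components $\max\{0,v_j\}$. We put $g=(g_1,\ldots,g_r)$ and $g^+(x)=g(x)^+$. The *tangent cone* $T_X(x^*)$ consists of the vectors $d$ for which there are points $y^i\in X$ and scalars $t_i>0$ with

$$t_i\to0,\qquad \frac{y^i-x^*}{t_i}\to d.$$

A *Lagrange multiplier* at a local minimum $x^*$ is a vector $\mu\ge0$ such that $\mu_j=0$ whenever $g_j(x^*)<0$, and

$$\left(\nabla f(x^*)+\sum_{j=1}^r\mu_j\nabla g_j(x^*)\right)'d\ge0,\qquad\forall\ d\in T_X(x^*).$$

The multipliers form a closed convex set. If it is nonempty, exactly one of them has minimum norm.

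The following result is due to Bertsekas [Ber04, Prop. 1.1]. We prove it in Section 2.

**Proposition 1.1:** Suppose that problem (P) has at least one Lagrange multiplier at the local minimum $x^*$, and denote by $\mu^*$ the one of minimum norm.

(a) Every sequence of infeasible points $x^k\in X$ converging to $x^*$ satisfies

$$f(x^*)-f(x^k)\le\|\mu^*\|\,\|g^+(x^k)\|+o\big(\|x^k-x^*\|\big). \tag{1.1}$$

(b) If in addition $\mu^*\ne0$ and $T_X(x^*)$ is convex, then some sequence of infeasible points $x^k\in X$ converging to $x^*$ satisfies

$$\frac{f(x^*)-f(x^k)}{\|g^+(x^k)\|}\to\|\mu^*\|,\qquad\quad \frac{g_j^+(x^k)}{\|g^+(x^k)\|}\to\frac{\mu_j^*}{\|\mu^*\|},\quad j=1,\ldots,r. \tag{1.2}$$

A counterpart for convex programs was obtained earlier by Bertsekas, Ozdaglar, and Tseng [BOT04]. Example 1.2 of [Ber04] shows that (b) can fail when $T_X(x^*)$ is not convex.

Part (a) is a routine linearization, and our proof of it is essentially that of [Ber04]. The difficulty is in part (b). The only earlier proof of (b) known to us, that of [Ber04], quotes a lemma of Bertsekas and Ozdaglar [BeO02] (also [BNO03, Lemma 5.3.1]) and applies it through the polar cone theorem. The lemma in turn is proved by establishing saddle points for a perturbed family of convex-concave functions, analyzing the associated dual problems, and letting the perturbation vanish.

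We replace all of this by a direct argument. Let $\rho$ be the supremum of the linearized cost improvement over tangent directions whose linearized violation has unit norm, and let $u$ be a limit of the violations along a maximizing sequence. Adding a small tangent vector to that sequence cannot produce a rate above $\rho$. To first order, this says exactly that $\rho u$ is a multiplier. Since $\rho\le\|\mu^*\|$, we get $\rho u=\mu^*$, and this one equation gives both limits in (1.2). The tools are the Cauchy-Schwarz inequality, compactness of the unit sphere, and the derivative of the Euclidean norm.

Two ideas in this argument have precedents. The identity $\rho=\|\mu^*\|$ is an instance of minimum norm duality, for which see Luenberger [Lue69] and Dax [Dax93]. A recent version for subspaces is Prop. 4.1 of Lu, Su, and Tan [LST26]. Such identities are usually derived by separation or, as in [LST26], by the subdifferential sum rule, and the second limit in (1.2) would then need a further argument. The device of representing a linear functional by differentiating the norm at a maximizer is familiar from proofs of the Riesz representation theorem, as in McShane [McS50]. Our contribution is to apply this device to the violation vectors, where it needs no maximizer and makes the duality theory unnecessary.

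The following conic variant of [Ber04, Example 1.1] shows that a maximizer may indeed fail to exist.

**Example 1.1:**

Let $f(x)=-x_2$, $g(x)=(x_1,x_2)$, and

$$X=\{x\in\Re^3\mid x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\}.$$

The cost vanishes on the feasible set, so $x^*=0$ is a minimum, and $T_X(x^*)=X$ is convex. Testing with $d=(\epsilon,\pm1,1/\epsilon)$ and letting $\epsilon\downarrow 0$ shows that every multiplier has $\mu_2=1$. Since $(0,1)$ is a multiplier, $\mu^*=(0,1)$.

A tangent direction with $d_2>0$ has $d_1>0$, so its rate of improvement $d_2/(d_1^2+d_2^2)^{1/2}$ is strictly below $\|\mu^*\|=1$. Nevertheless, $x^k=(k^{-3},k^{-2},k^{-1})$ satisfies (1.2).

In this example, (1.2) forces $x_1^k/x_2^k\to0$, hence $x_3^k/x_2^k\to\infty$ and $\|g^+(x^k)\|=o(\|x^k-x^*\|)$. For this reason our proof of (b) uses free scale factors in place of $\|x^k-x^*\|$. This also avoids a normalization slip in Eq. (2.4) of [Ber04], where the directions are treated as unit vectors.

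## 2. PROOF

If $g_j(x^*)<0$, then $g_j^+$ vanishes near $x^*$ and $\mu_j=0$ for every multiplier. We may therefore delete such constraints and assume that $g(x^*)=0$. Write $T=T_X(x^*)$ and $c=-\nabla f(x^*)$, and let $G$ be the matrix with rows $\nabla g_j(x^*)'$. The multipliers are then the vectors $\mu\ge0$ such that $c'd\le\mu'Gd$ for all $d\in T$. In particular, by the Cauchy-Schwarz inequality,

$$c'd\le\mu^{*\prime}(Gd)^+\le\|\mu^*\|\,\|(Gd)^+\|,\qquad\forall\ d\in T. \tag{2.1}$$

Also, if $t_i>0$, $t_i\to0$, and $(y^i-x^*)/t_i\to d$, differentiability at $x^*$ gives

$$\frac{f(x^*)-f(y^i)}{t_i}\to c'd,\qquad\frac{g^+(y^i)}{t_i}\to(Gd)^+. \tag{2.2}$$

**Part (a).** Put $t_k=\|x^k-x^*\|>0$. If (1.1) fails, there is an $\epsilon>0$ such that, along a subsequence,

$$f(x^*)-f(x^k)\ge\|\mu^*\|\,\|g^+(x^k)\|+\epsilon t_k.$$

Along a further subsequence, the unit vectors $(x^k-x^*)/t_k$ converge to some $d\in T$. Dividing by $t_k$ and using (2.2), we get $c'd\ge\|\mu^*\|\,\|(Gd)^+\|+\epsilon$, which contradicts (2.1).

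**Part (b).** Define

$$\rho=\sup\big\{c'd\ \big|\ d\in T,\ \|(Gd)^+\|=1\big\}.$$

Since $\mu^*\ne0$, the zero vector is not a multiplier, so $c'd>0$ for some $d\in T$. By (2.1), every such $d$ has $(Gd)^+\neq0$ and can be scaled so that $\|(Gd)^+\|=1$. It follows that $0<\rho\le\|\mu^*\|$ and

$$c'd\le\rho\,\|(Gd)^+\|,\qquad\forall\ d\in T. \tag{2.3}$$

Choose $d^k\in T$, $k\ge1$, such that the vectors $u^k=(Gd^k)^+$ have unit norm and $c'd^k\to\rho$. Passing to a subsequence, we may assume that $u^k$ converges to a unit vector $u\ge0$.

We claim that $\rho u$ is a multiplier. Fix $d\in T$ and $t>0$. Because $T$ is a convex cone, $d^k+td\in T$. Moreover $G(d^k+td)\le u^k+tGd$, and $v\le w$ implies $\|v^+\|\le\|w\|$. Hence (2.3) yields

$$c'd^k+t\,c'd\le\rho\,\|u^k+tGd\|.$$

Letting $k\to\infty$, we obtain

$$\rho+t\,c'd\le\rho\,\|u+tGd\|,\qquad\forall\ t>0.$$

Both sides equal $\rho$ at $t=0$, so comparing their derivatives there gives $c'd\le\rho\,u'Gd$. This proves the claim. The multiplier $\rho u$ has norm $\rho\le\|\mu^*\|$, so it must be $\mu^*$:

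$$\rho=\|\mu^*\|,\qquad u=\frac{\mu^*}{\|\mu^*\|}. \tag{2.4}$$

It remains to pass from directions to points of $X$. For each fixed $k$, apply (2.2) to sequences $\{y^i\}\subset X$ and $\{t_i\}$ that define the tangent vector $d^k$. Taking $i$ large, we find $x^k\in X$ and $s_k>0$ with

$$\|x^k-x^*\|<\frac1k,\qquad\left|\frac{f(x^*)-f(x^k)}{s_k}-c'd^k\right|<\frac1k,\qquad\left\|\frac{g^+(x^k)}{s_k}-u^k\right\|<\frac1k.$$

Since $\|u^k\|=1$, the last inequality shows that $x^k$ is infeasible. Furthermore, $x^k\to x^*$ and

$$\frac{f(x^*)-f(x^k)}{s_k}\to\rho,\qquad\frac{g^+(x^k)}{s_k}\to u,\qquad\frac{\|g^+(x^k)\|}{s_k}\to1.$$

Dividing the first two relations by the third and using (2.4), we obtain (1.2). **Q.E.D.**
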